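\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{claimed}{The Claimed Bound}

\title{Quadratic Monomials on Reed-Solomon Encoded Data:\\
A Counterexample, and a Short Lower Bound\\ for Three or Four Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandwidth needed to compute a product $f_if_j$, $i\neq j$, from a Reed-Solomon encoding of $\mathbf f\in\F_q^k$. The main theorem of Blackwell and Wootters (ITCS 2026) states that, for every $s\geq3$, a scheme that works for all sets of $s$ servers must download at least $2\log_2(q-1)-3$ bits when $q$ is odd, and $2\log_2(q-2)-4$ bits when $q$ is even.

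We show that this statement is false, so it has no proof at full strength. For $k=2$ and $s=q=31^6$, an explicit $55$-bit scheme violates it. Moreover, for $k=2$ and any $\eps>0$, every set of at least $s_0(\eps)$ servers, over any finite field, can compute the product with $(1+\eps)\log_2q+O_\eps(1)$ bits.

For $s\in\{3,4\}$ the statement is true. We give a short proof of the bound $2\log_2(q-1)-3$ in these two cases, for all $q$, $k$ and $i\neq j$. For $s=3$ it uses only counting and Cauchy-Schwarz. We do not determine the least $s$ at which the statement fails.
\end{abstract}

\section{Introduction}

A Reed-Solomon (RS) code stores a message $\mathbf f=(f_0,\dots,f_{k-1})\in\F_q^k$ on servers indexed by $\alpha\in\F_q$. Server $\alpha$ holds $f(\alpha)$, where $f(x)=\sum_if_ix^i$. A client can learn any function of $\mathbf f$ by reading $k$ servers in full, which costs $k\log q$ bits. (Logarithms are base $2$.) Linear functions can often be computed much more cheaply \cite{GW17,TYB17,SW21,CT22}. Blackwell and Wootters \cite{BW26} took up the first non-linear case:

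\begin{center}
\itshape Is the product $f_if_j$ cheaper to download than its two factors?
\end{center}

Their main theorem says that, up to a few bits, it never is.

\paragraph{Main Result in a Nutshell.}
Our aim was a simpler proof of that theorem. This aim cannot be met in full, because the theorem is false. Already for $k=2$, a large constant number of servers can deliver the product with little more than $\log q$ bits. The theorem does hold for three or four servers, and there we give a short proof with the stated constants.

\subsection{Quadratic Monomial (QM) Recovery}

The following is Definition 3 of \cite{BW26}, with the one-bit leakage functions grouped by server.

\begin{definition}[QM schemes]\label{def:qm}
Fix $q$, $k\geq2$, and distinct $i,j\in\{0,\dots,k-1\}$. A \emph{$t$-bit scheme on $S\subseteq\F_q$} consists of functions $\lambda_\alpha:\F_q\to\{0,1\}^{t_\alpha}$ for $\alpha\in S$, with $t_\alpha\geq0$ and $\sum_\alpha t_\alpha=t$, such that the transcript $(\lambda_\alpha(f(\alpha)))_{\alpha\in S}$ determines $f_if_j$ for all $\mathbf f\in\F_q^k$. A \emph{$t$-bit, $s$-server QM scheme} exists if there is a $t$-bit scheme on every $S$ with $|S|=s$.
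\end{definition}

A scheme can always be padded with constant bits or with silent servers. When $k=2$ we write $f(x)=b+mx$, so the target is $bm$.

\begin{claimed}[{\cite[Theorem 4]{BW26}}]
For all $k\geq2$, $i\neq j$ and $s\geq3$, every $t$-bit, $s$-server QM scheme satisfies
\begin{equation}\label{eq:claim}
t\geq\begin{cases}2\log(q-1)-3&q\text{ odd},\\ 2\log(q-2)-4&q\text{ even}.\end{cases}
\end{equation}
\end{claimed}

\subsection{Our Results}

We begin with a counterexample. Its proof, in Section~\ref{sec:example}, takes a few lines.

\begin{theorem}\label{thm:example}
For $k=2$ and $s=q=31^6$, there is a $55$-bit, $s$-server QM scheme. This contradicts \eqref{eq:claim}.
\end{theorem}

That scheme uses a convenient field and chooses its own servers. Neither freedom is needed.

\begin{theorem}\label{thm:upper}
Let $k=2$. For every integer $d\geq3$ and every $\eps>0$ there are constants $s_0$ and $C$ such that the following holds for all $q$. Every $S\subseteq\F_q$ with $|S|\geq s_0$ contains $d$ servers on which there is a scheme with at most $(\kappa+\eps)\log q+C$ bits, where
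\[
\kappa=\frac{d}{d-2}\quad(q\text{ odd}),\qquad\kappa=\frac{d+4}{d-2}\quad(q\text{ even}).
\]
\end{theorem}

Taking $d$ large gives the following.

\begin{corollary}\label{cor:false}
Let $k=2$ and $\eps>0$. Whenever $s_0(\eps)\leq s\leq q$, there is an $s$-server QM scheme with $(1+\eps)\log q+O_\eps(1)$ bits. In particular, for some absolute constant $s$, the bound \eqref{eq:claim} fails over every sufficiently large finite field.
\end{corollary}

Requiring all $s$ servers to send at least one bit does not rescue \eqref{eq:claim}, as this adds at most $s$ bits. Our last result is what we can prove in its place.

\begin{theorem}\label{thm:lower}
Let $q$ be any prime power, $k\geq2$, and $i\neq j$.
\begin{enumerate}
\item[(a)] If $s\in\{3,4\}$, every $t$-bit, $s$-server QM scheme has $t\geq2\log(q-1)-3$. In particular, \eqref{eq:claim} holds for these $s$.
\item[(b)] Every $t$-bit scheme on any set of $s\geq4$ servers has
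\[
t\geq\min\Big\{2\log(q-1)-3,\ \frac{s}{s-2}(\log q-2)\Big\}.
\]
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) match in odd characteristic. For $k=2$, fixed $d\geq4$, and odd $q\to\infty$, the \emph{best} set of $d$ servers needs $(\frac d{d-2}+o(1))\log q$ bits.

\subsection{Technical Overview}

\paragraph{The schemes.}
In odd characteristic, the squares $f(\alpha)^2=b^2+2bm\,\alpha+m^2\alpha^2$ form an RS codeword of dimension three, and $bm$ is a \emph{linear} function of that codeword. So the servers square their symbols and send traces. We arrange for many queries to share the same unwanted $b^2$ or $m^2$ term, which makes these terms cheap to remove. In characteristic two, another quadratic form takes the place of the trace of a square.

\paragraph{The lower bound.}
Fix the answers of two servers $\alpha\neq\pm\beta$. The other servers must then distinguish all the products that are still possible. By counting pairs of messages with equal products, we show that if \mbox{$t<2\log(q-1)-3$}, those other servers send more than $\log q-2$ bits, and more than $\log q-1$ bits if $\alpha=0$. With four servers, we apply this to two disjoint pairs and add.

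\subsection{Related Work}

\paragraph{Computing linear functions.}
Repair of RS codes by traces was developed by Guruswami and Wootters \cite{GW17}. Suitable RS codes attain the cut-set bound of \cite{DGW10}, as shown in \cite{TYB17}, and other linear functions are treated in \cite{SW21,KKK22}. Our ratio $d/(d-2)$ is the cut-set ratio for dimension three. The box of monomials in Section~\ref{sec:general} is the asymptotic interference alignment of Cadambe and Jafar \cite{CJ08}, used for repair in \cite{CJM13}. In large characteristic our servers report an interval containing a value, following Con and Tamo \cite{CT22}. Sun \cite{Sun26} shows how the cost of a linear function from three servers depends on the choice of evaluation points.

\paragraph{Secret sharing and coded computation.}
That local products of Shamir shares form a codeword of higher degree is classical \cite{BGW88}. Machado, D'Oliveira, El Rouayheb and Heinlein \cite{MDEH21} apply trace repair to such products, and this is the closest precedent we know for our schemes; see also \cite{FIKW22}. In those works the two factors are encoded separately. Here they are coefficients of one polynomial, and the set $S$ is given.

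\paragraph{Incidence bounds.}
Bourgain \cite{Bou05} used point-line incidences to show that $x^2+xy$ takes many values on a product set. Lemma~\ref{lem:zero} uses the same idea, together with a weighted form of Vinh's incidence bound \cite{Vin11}, proved by the second-moment argument of Murphy and Petridis \cite{MP16}.

\subsection{Open Questions}

\begin{itemize}
\item For $k=2$, what is the least $s$ at which \eqref{eq:claim} fails? We show that it lies between $5$ and a very large constant. Five well-chosen servers beat \eqref{eq:claim} for large odd $q$, but Definition~\ref{def:qm} asks about the worst set.
\item What is the optimal bandwidth for $k\geq3$ and $s\geq5$? Theorem~\ref{thm:lower}(b) applies there, but all our schemes are for $k=2$.
\end{itemize}

\section{Preliminaries}

Write $q=p^e$ with $p$ prime, and let $\Tr:\F_q\to\F_p$ be the trace. If $w$ ranges over an $\F_p$-basis of $\F_q$, the values $\Tr(wz)$ determine $z$. We write $\|\cdot\|$ for the Euclidean norm of a function on a finite set.

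The next two standard facts are used only in Lemma~\ref{lem:nonzero}. They are not needed for the schemes or for the case $s=3$.

\begin{theorem}[Weil bounds]\label{thm:weil}
Each of the following sums has absolute value at most $2\sqrt q$.
\begin{enumerate}
\item[(i)] $\sum_{\rho\notin\{a_1,a_2,a_3\}}\chi_1(\rho-a_1)\chi_2(\rho-a_2)\chi_3(\rho-a_3)$, where $a_1,a_2,a_3\in\F_q$ are distinct and the multiplicative characters $\chi_1,\chi_2,\chi_3$ are not all trivial \cite[Theorem 5.41]{LN97}.
\item[(ii)] $\sum_{\rho\neq0}\chi(\rho)\psi(a_1\rho+a_2/\rho)$, where $a_1,a_2\in\F_q^*$, and the multiplicative character $\chi$ and additive character $\psi$ are not both trivial \cite{Wei48}. See \cite[Theorem 4.1.1]{Kat88} for arbitrary characteristic.
\end{enumerate}
\end{theorem}

The second fact is the expander mixing lemma for a finite abelian group $G$. Let $\Gamma\subseteq G$ satisfy $|\sum_{Z\in\Gamma}\chi(Z)|\leq\lambda$ for every nontrivial character $\chi$. Then for $\mu,\nu:G\to\mathbb R$,
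\begin{equation}\label{eq:mixing}
\sum_{X,Y:\ YX^{-1}\in\Gamma}\mu(X)\nu(Y)\leq\frac{|\Gamma|}{|G|}\Big(\sum\mu\Big)\Big(\sum\nu\Big)+\lambda\|\mu\|\|\nu\|.
\end{equation}
To see this, expand the indicator of $\Gamma$ in characters, then use Cauchy-Schwarz and Parseval.

\section{Low-Bandwidth Schemes}

Throughout this section $k=2$. The server $\alpha$ can compute $ub+vm=uf(\alpha)$ whenever $v=u\alpha$.

\subsection{A 55-bit Counterexample}\label{sec:example}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Since $s=q$, the only set to consider is $S=\F_q$. Write $\F_q=\F_{31}(\theta)$ and $\phi(z)=\Tr(z^2)\in\F_{31}$. For $u\in\{1,\theta\}$ and $v\in\{1,\theta^2,\theta^4\}$, the client downloads
\[
\begin{array}{lll}
\phi(ub+vm)&\text{from server }v/u&\text{(6 values)},\\
\phi(ub)&\text{from server }0&\text{(2 values)},\\
\phi(b-vm)&\text{from server }-v&\text{(3 values)}.
\end{array}
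\]
It then computes
\begin{align*}
2\phi(vm)&=\phi(b+vm)+\phi(b-vm)-2\phi(b),\\
2\Tr(uv\cdot bm)&=\phi(ub+vm)-\phi(ub)-\phi(vm).
\end{align*}
The products $uv$ form the basis $1,\theta,\dots,\theta^5$, so this determines $bm$. Each of the $11$ values takes $5$ bits, so $t=55$. But $q-1=887{,}503{,}680>2^{29}$, so $2\log(q-1)-3>55$.
\end{proof}

\subsection{Arbitrary Fields and Server Sets}\label{sec:general}

We now prove Theorem~\ref{thm:upper}. The construction uses two large integers $n$ and $L_0\geq4$, chosen at the end in terms of $d$ and $\eps$ only.

\paragraph{The graph.}
Form a bipartite graph with left vertices $\{0,\dots,n-1\}^d$ and right vertices $\{0,\dots,n\}^d$. Join each left vertex $\mathbf a$ to the $d$ right vertices $\mathbf a+\mathbf e_i$, where $\mathbf e_i$ is a unit vector. There are $E=dn^d$ edges and $V=n^d+(n+1)^d$ vertices. Put $r=E-V$, which is positive for large $n$. Choose a spanning forest and $r$ edges outside it. With the forest, these edges close $r$ cycles, each containing an edge that lies in none of the others.

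Give the edge $(\mathbf a,\mathbf a+\mathbf e_i)$ the monomial $\mathbf Z^{2\mathbf a+\mathbf e_i}\in\F_p[Z_1,\dots,Z_d]$. Let $P_\ell$ be the alternating sum of the monomials around the $\ell$th cycle. Distinct edges have distinct monomials, so $P_1,\dots,P_r$ are linearly independent over $\F_p$. Their degrees are at most $2dn$.

\paragraph{The servers.}
Set $H=4EL_0$ and $s_0=2dn(2H)^r+d^2$, and let
\[
(L,\Lambda,\eta)=\begin{cases}(p,\ p,\ 0)&p\leq H,\\ (L_0,\ L_0/2,\ p/(4L_0))&p>H.\end{cases}
\]
For $y\in\F_p$, let $|y|$ be the least absolute value of an integer representing $y$.

\begin{lemma}\label{lem:servers}
If $|S|\geq s_0$, there are distinct $\alpha_1,\dots,\alpha_d\in S$ such that, with $w_\ell=P_\ell(\alpha_1,\dots,\alpha_d)$, the set
\[
\mathcal A=\{z\in\F_q:\ |\Tr(w_\ell z)|\leq\eta\text{ for all }\ell\}
\]
has at most $q\Lambda^{-r}$ elements.
\end{lemma}

\begin{proof}
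Consider the polynomials $\sum_\ell h_\ell P_\ell$ with integers $-L<h_\ell<L$, not all zero. Since $L\leq\min(p,H)$, they are nonzero and there are fewer than $(2H)^r$ of them. Multiply them all together, and multiply by $\prod_{i<j}(Z_i-Z_j)$. The result is a nonzero polynomial of degree less than $|S|$, so it is nonzero at some $(\alpha_1,\dots,\alpha_d)\in S^d$. For this choice the $\alpha_i$ are distinct, and so are the $L^r$ sums $\sum_\ell h_\ell w_\ell$ with $0\leq h_\ell<L$.

Let $\zeta=\exp(2\pi\sqrt{-1}/p)$. Then
\[
F(z)=\prod_{\ell=1}^r\ \sum_{h=0}^{L-1}\zeta^{h\Tr(w_\ell z)}
\]
is a sum of $L^r$ distinct additive characters, so $\sum_z|F(z)|^2=qL^r$. Let $z\in\mathcal A$. If $p\leq H$, each factor equals $L$. If $p>H$, the terms of each factor lie in an arc of angle $\pi/2$, so the factor has modulus at least $L/\sqrt2$. In both cases $|F(z)|^2\geq(L\Lambda)^r$, and the lemma follows.
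\end{proof}

\paragraph{The queries.}
Label each vertex $\mathbf a$ by $\prod_i\alpha_i^{a_i}$. An edge in direction $i$ has a left label $u$ and right label $v=u\alpha_i$, so server $\alpha_i$ knows $ub+vm$. The alternating sum of the products $uv$ around the $\ell$th cycle is $w_\ell$.

\begin{lemma}\label{lem:batch}
For each $c\in\F_q$ there is a batch of queries to $\alpha_1,\dots,\alpha_d$ such that any two messages $(b,m)$ and $(b',m')$ with the same answers satisfy $c(bm-b'm')\in\mathcal A$. For odd $p$, the batch consists of $E$ symbols from an alphabet of size $\min(p,H)$. For $p=2$, it consists of $E+2V$ bits.
\end{lemma}

\begin{proof}
Let $p$ be odd. For each edge, its server computes
\[
y=\Tr\big(\tfrac c2(ub+vm)^2\big)=\Tr\big(\tfrac c2u^2b^2\big)+\Tr\big(\tfrac c2v^2m^2\big)+\Tr(uv\cdot cbm).
\]
The first two terms each depend on only one endpoint of the edge. They cancel in the alternating sum around the $\ell$th cycle, which therefore equals $\Tr(w_\ell\cdot cbm)$. If $p\leq H$, the server sends $y$, and the claim follows. If $p>H$, it views $y$ as an integer in $[0,p)$ and sends $\lfloor Hy/p\rfloor$. Equal answers force the two values of $y$ to differ by less than $p/H$. A cycle has at most $E$ edges, so $|\Tr(w_\ell\cdot c(bm-b'm'))|\leq Ep/H=\eta$.

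For $p=2$ we use the classical second trace form $\phi(z)=\sum_{0\leq i<j<e}z^{2^i+2^j}$. Its values are fixed by squaring, so they lie in $\F_2$. Expanding gives
\[
\phi(z+z')=\phi(z)+\phi(z')+\Tr(z)\Tr(z')+\Tr(zz').
\]
Take $z=\sqrt c\,ub$ and $z'=\sqrt c\,vm$. For each edge, its server sends $\phi(z+z')$. The client also obtains $\Tr(z)$ for each left vertex and $\Tr(z')$ for each right vertex. This costs two bits per vertex, because $b$ and $m$ are linear combinations of $f(\alpha_1)$ and $f(\alpha_2)$. The client now knows $\phi(z)+\phi(z')+\Tr(uv\cdot cbm)$ for every edge. Summing around the $\ell$th cycle again gives $\Tr(w_\ell\cdot cbm)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $R=\lceil\log q/(r\log\Lambda)\rceil$, and draw $c_1,\dots,c_R\in\F_q$ uniformly and independently. For a fixed $\Delta\neq0$, the probability that $c_1\Delta,\dots,c_R\Delta$ all lie in $\mathcal A$ is at most $\Lambda^{-rR}\leq1/q$. By a union bound, we can fix $c_1,\dots,c_R$ so that this happens for no $\Delta\neq0$. By Lemma~\ref{lem:batch}, the answers to these $R$ batches determine $bm$ for every message.

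For odd $p$, each server packs all its symbols into one binary string, losing at most one bit to rounding. Hence
\[
t\leq\frac Er\cdot\frac{\log\min(p,H)}{\log\Lambda}\cdot\log q+E\log H+d.
\]
For $p=2$ we have $t\leq\frac{E+2V}{r}\log q+E+2V$. As $n\to\infty$,
\[
\frac Er\to\frac d{d-2}\qquad\text{and}\qquad\frac{E+2V}r\to\frac{d+4}{d-2}.
\]
The ratio of logarithms is either $1$ or $\log(4EL_0)/\log(L_0/2)$, which tends to $1$ as $L_0\to\infty$ with $n$ fixed. So it suffices to choose first $n$ and then $L_0$ large enough.
\end{proof}

\section{A Key Bound}

In this section $k=2$, and we fix a $t$-bit scheme on a set $S$ with
\begin{equation}\label{eq:small}
T:=2^t<(q-1)^2/8.
\end{equation}
Fix distinct $\alpha,\beta\in S$, and put $N=2^{t_\alpha+t_\beta}$ and $M=T/N$. The other servers have at most $M$ possible joint answers. We will bound $M$ from below when $\alpha+\beta\neq0$.

Use $x=f(\alpha)$ and $y=f(\beta)$ as coordinates for the message. Then
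\[
(\alpha-\beta)^2\,bm=(x-y)(\alpha y-\beta x).
\]
For $X=(x,x')$ and $Y=(y,y')$, write $X\sim Y$ if the messages $(x,y)$ and $(x',y')$ have the same product. Explicitly, this means
\begin{equation}\label{eq:collision}
\beta(x^2-x'^2)-(\alpha+\beta)(xy-x'y')+\alpha(y^2-y'^2)=0.
\end{equation}

Let $x$ range over $D$, where $D=\F_q^*$ if $\alpha=0$ and $D=\F_q$ otherwise. The fibers of $\lambda_\alpha$ partition $D$ into classes $I$, and those of $\lambda_\beta$ partition $\F_q$ into classes $J$. Put $\mu(x,x')=1/|I|$ if $x$ and $x'$ lie in the same class $I$, and $\mu(x,x')=0$ otherwise. Define $\nu(y,y')$ in the same way from the classes $J$. Then $\sum\mu=|D|$ and $\sum\nu=q$. The number of classes $I$ equals both $\|\mu\|^2$ and $\sum_x\mu(x,x)$, and $\mu(x,-x)\leq\mu(x,x)$. The same holds for $\nu$, so
\begin{equation}\label{eq:weights}
\|\mu\|\|\nu\|\leq\sqrt N,\qquad\sum_{\delta=\pm1}\ \sum_{x,y}\mu(x,\delta x)\,\nu(y,\delta y)\leq2N.
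\end{equation}

On each $I\times J$ the product takes at most $M$ values. By Cauchy-Schwarz, at least $|I|^2|J|^2/M$ ordered pairs of messages in $I\times J$ have equal products. Dividing by $|I||J|$ and summing gives
\begin{equation}\label{eq:cs}
\frac{q|D|}{M}\leq\Sigma:=\sum_{X\sim Y}\mu(X)\nu(Y).
\end{equation}
It remains to bound $\Sigma$ from above. Call a pair $(x,x')$ \emph{degenerate} if $x'=\pm x$.

\subsection{Pairs Containing Server Zero}

\begin{lemma}\label{lem:zero}
Assume \eqref{eq:small}. If $\alpha=0$, then $M>q/2$.
\end{lemma}

\begin{proof}
Here $X\sim Y$ says that $Y$ lies on the line $\ell_X:\ xy-x'y'=x^2-x'^2$. If $x'=\delta x$ with $\delta=\pm1$, this line is $y'=\delta y$, since $x\neq0$. So degenerate $X$ contribute at most $2N$ to $\Sigma$, by \eqref{eq:weights}. The other $X$ give distinct lines, because scaling $X$ by $c$ scales the left side by $c$ and the nonzero right side by $c^2$.

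Let $\bar\nu=\nu-1/q$, which sums to zero over $\F_q^2$. Write $\bar\nu(\ell)$ for its sum over a line $\ell$. Each point is on $q+1$ lines, and two distinct points are on exactly one. So, summing over all lines,
\[
\sum_\ell\bar\nu(\ell)^2=q\|\bar\nu\|^2+\Big(\sum\bar\nu\Big)^2\leq q\|\nu\|^2.
\]
By Cauchy-Schwarz, the nondegenerate $X$ contribute
\[
\sum_X\mu(X)\big(1+\bar\nu(\ell_X)\big)\leq q-1+\sqrt{qN}.
\]
Multiplying \eqref{eq:cs} by $M$ now gives
\[
q(q-1)\leq(q-1)M+\sqrt{qMT}+2T.
\]
If $M\leq q/2$, then by \eqref{eq:small} the right side is less than $(\frac12+\frac14+\frac14)\,q(q-1)$, a contradiction.
\end{proof}

\subsection{Pairs of Nonzero Servers}

\begin{lemma}\label{lem:nonzero}
Assume \eqref{eq:small}. If $\alpha\beta(\alpha+\beta)\neq0$, then $M>q/4$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_0+\mu_1$ and $\nu=\nu_0+\nu_1$, where $\mu_0$ and $\nu_0$ are the restrictions to degenerate pairs. We split $\Sigma$ into three cases.

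\emph{Both pairs degenerate.} Then \eqref{eq:collision} reads $xy=x'y'$, which forces $(x',y')=\pm(x,y)$. By \eqref{eq:weights}, these terms contribute at most $2N$.

\emph{Exactly one pair degenerate.} If $x'=\delta x$ and $Y$ is nondegenerate, dividing \eqref{eq:collision} by $y-\delta y'$ gives $(\alpha+\beta)x=\alpha(y+\delta y')$. So each such $X$ is related to at most $q$ such $Y$, and each $Y$ to at most two $X$. By Cauchy-Schwarz, these terms contribute at most $\sqrt{2q}\,\|\mu_0\|\|\nu_1\|$. The symmetric terms contribute at most $\sqrt{2q}\,\|\mu_1\|\|\nu_0\|$.

\emph{Neither pair degenerate.} We identify the nondegenerate pairs with an abelian group $G$, so that $X\sim Y$ depends only on $YX^{-1}=(\rho,\sigma)$.
\begin{itemize}
\item For odd $q$, map $(x,x')$ to $(x+x',\,x-x')\in G=\F_q^*\times\F_q^*$. Put $\tau=(\alpha+\beta)/2$. Dividing \eqref{eq:collision} by $x^2-x'^2$ gives $\beta-\tau(\rho+\sigma)+\alpha\rho\sigma=0$. Since $\tau^2-\alpha\beta=(\alpha-\beta)^2/4\neq0$, the points $0,\ \beta/\tau,\ \tau/\alpha$ are distinct. The solutions in $G$ are given by $\rho$ outside these three points and
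\[
\sigma=\frac{\tau\rho-\beta}{\alpha\rho-\tau}.
\]
\item For even $q$, map $(x,x')$ to $(x+x',\,x/(x+x'))\in G=\F_q^*\times(\F_q,+)$. Then $xy+x'y'=(x+x')(y+y')(\sigma+1)$. Dividing \eqref{eq:collision} by $(x+x')(y+y')$ gives
\[
\sigma=1+\frac{\alpha\rho+\beta/\rho}{\alpha+\beta}.
\]
\end{itemize}
In both cases the solution set $\Gamma\subseteq G$ has $|\Gamma|\leq q$, and Theorem~\ref{thm:weil} bounds its nontrivial character sums by $2\sqrt q$. Also $|G|\geq(q-1)^2$, while $\sum\mu_1$ and $\sum\nu_1$ are at most $q-1$ because the diagonal has weight at least $1$. By \eqref{eq:mixing}, these terms contribute at most $q+2\sqrt q\,\|\mu_1\|\|\nu_1\|$.

Adding the cases and applying Cauchy-Schwarz once more,
\begin{align*}
\Sigma&\leq2N+q+\sqrt q\,\big(\sqrt2\|\mu_0\|\|\nu_1\|+\sqrt2\|\mu_1\|\|\nu_0\|+2\|\mu_1\|\|\nu_1\|\big)\\
&\leq2N+q+\sqrt{8qN}.
\end{align*}
So \eqref{eq:cs} gives $q^2\leq qM+\sqrt{8qMT}+2T$. If $M\leq q/4$, then by \eqref{eq:small} the right side is less than $(\frac14+\frac12+\frac14)\,q^2$, a contradiction.
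\end{proof}

\section{Proof of the Lower Bound}

We reduce to $k=2$ in the same way as \cite{BW26}.

\begin{observation}\label{obs:reduce}
A $t$-bit scheme for $f_if_j$ on $S$, with $i<j$, yields a $t$-bit scheme for $k=2$ on $\{\alpha^{j-i}:\alpha\in S\}$.
\end{observation}

\begin{proof}
Restrict to $f(x)=bx^i+mx^j$. Then $f(\alpha)=\alpha^i(b+m\alpha^{j-i})$, so a server holding $b+m\alpha^{j-i}$ can answer in place of server $\alpha$.
\end{proof}

The new set is no larger than $S$, and it contains $0$ if $S$ does. We restore its size by adding silent servers.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Both parts hold if $t\geq2\log(q-1)-3$, so assume \eqref{eq:small}. This forces $q\geq4$. In part (a), choose a set $S$ of size $s$ containing $0$. By Observation~\ref{obs:reduce}, we may take $k=2$ in both parts.

(a) Suppose $S=\{0,\alpha,\beta\}$. Lemma~\ref{lem:zero}, applied to $\{0,\alpha\}$ and to $\{0,\beta\}$, gives $2^{t_\beta}>q/2$ and $2^{t_\alpha}>q/2$. So $T>q^2/4$, contradicting \eqref{eq:small}.

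Suppose $S=\{0,\alpha,\beta,\gamma\}$, labeled so that $\beta+\gamma\neq0$. Lemma~\ref{lem:zero} for $\{0,\alpha\}$ gives $2^{t_\beta+t_\gamma}>q/2$. Lemma~\ref{lem:nonzero} for $\{\beta,\gamma\}$ gives $2^{t_0+t_\alpha}>q/4$. So $T>q^2/8$, again contradicting \eqref{eq:small}.

(b) The four servers that send the most bits send at least $4t/s$ in total. Split them into two pairs, neither of the form $\{\alpha,-\alpha\}$. This is possible because distinct pairs of that form are disjoint. One of the two pairs sends at least $2t/s$ bits. Applying Lemma~\ref{lem:zero} or Lemma~\ref{lem:nonzero} to it gives $t-2t/s\geq\log M>\log q-2$.
\end{proof}

\section{The Gap in the Earlier Proof}

Our counterexamples do not depend on this section, which locates a step of \cite{BW26} that fails. That step converts a valid ``mQM'' scheme into a valid ``pQM'' scheme. It considers lines $h$ whose coefficient product lies in a fixed set $\Omega_q$, and it replaces a leakage set $T_i$ at server $\alpha_i$ by a set $V_i$. Unwinding the definitions gives
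\[
V_i=\{h(1):\ h(\alpha_i)\in T_i\}.
\]
For one value of the leaked bit, the proof uses that $h(\alpha_i)\in T_i$ implies $h(1)\in V_i$, which is true. The other value is treated as identical. But pQM then removes the complement of $V_i$, so one needs that $h(\alpha_i)\notin T_i$ implies $h(1)\notin V_i$.

This implication can fail. Take $\alpha_i\neq1$ and $b\neq m$ with $bm\in\Omega_q$. Let $h=b+mx$, $h'=m+bx$ and $T_i=\{h'(\alpha_i)\}$. Then $h(\alpha_i)\notin T_i$, yet $h(1)=h'(1)\in V_i$.

The separate bound of $2\log q$ in \cite{BW26} for $\F_p$-linear leakage does not use this step. Our schemes use non-linear leakage and are consistent with it.

\end{document}
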